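# Dimension-Free Finiteness and Ackermann Growth for Learning Coefficients of Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many parameters of a singular learning model are needed to produce its learning coefficient $\lambda$ and its order $\theta$. Suppose that the Kullback function is comparable to a polynomial of degree at most $D$. We prove that, near any interior true parameter, all but a bounded number of variables can be replaced by constants without changing the local pair $(\lambda,\theta)$. The bound depends only on $D$ and $\lambda$. Consequently, in all dimensions together, only finitely many pairs occur with $\lambda$ below a given level. The bound is primitive recursive for each fixed $D$, but no primitive recursive function of both the degree and the level suffices, although the corresponding complex bound is linear. For sums of squares of functions that are affine in each of $L$ blocks of variables, we obtain the sharp bound $L\lfloor 2\lambda\rfloor$. In this case, $2\lambda$ is within a factor $L$ of both the local codimension of the true parameter set and the complex log canonical threshold.

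**Keywords:** learning coefficient; deepest singular point; real log canonical threshold; Stillman uniformity; Ackermann function

## 1. Introduction

Layered neural networks, mixtures, Bayesian networks with hidden nodes and tensor factorizations are singular models: their Fisher information degenerates, and many parameters give the same distribution. Watanabe [2] showed that Bayesian learning in such a model is governed by two invariants of the Kullback function. These are the learning coefficient $\lambda$, which is a real log canonical threshold, and its order $\theta$. A regular model with $d$ parameters has $2\lambda=d$, so $2\lambda$ is often described as an effective number of parameters.

To compute $\lambda$, one resolves singularities in $d$ variables. Aoyagi [1] shortened this work for homogeneous functions by two methods. One locates a deepest singular point, and the other turns a nonzero constant into a variable. The same paper stresses that complex results need not hold over the real field. For example, fixing a variable may increase a real threshold, but never a complex one.

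In this paper, we ask how far the second method can be run backwards. If $\lambda$ is small and $d$ is huge, can almost all variables be turned into constants at a deepest singular point? We call the codimension of the set of deepest points the *number of essential variables*. Theorem 1 shows that it suffices to keep this many variables. Our main results, which are local at interior points, are as follows.

- For polynomials of degree at most $D$ with $\lambda\le\Lambda$, the number of essential variables is bounded independently of $d$, and only finitely many pairs $(\lambda,\theta)$ occur (Theorem 2).
- Both the optimal bound and the number of pairs have Ackermann growth. They have primitive recursive bounds for each fixed $D$, but not as functions of $(D,\Lambda)$ (Theorems 2 and 3).
- For sums of squares of functions affine in each of $L$ blocks, the sharp bound is $L\lfloor2\lambda\rfloor$. Moreover, $2\lambda$ is within a factor $L$ of the codimension of the real zero set and of the complex threshold (Theorem 5).

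The finiteness of the set of pairs extends to global learning coefficients on products of simplices with half-integer Dirichlet priors (Section 3.2).

Earlier work has mostly treated one family of models at a time. Examples are reduced rank regression [3], deep linear networks [4,5], factor analysis [6] and three-layered networks [1,7]. In general, $2\lambda$ lies between the rank of the Hessian [8] and the codimension of the true parameter set [2]. For deep linear networks it equals the codimension [5]. The Hessian, however, often vanishes at the deepest points.

Over the complex field, our question has a linear answer. For an ideal generated by forms of degree $D$ with threshold $c$, de Fernex, Ein and Mustață [9] proved that the locus attaining $c$ has codimension at most $Dc$. Dimension-free bounds for many algebraic invariants follow from the solution of Stillman's conjecture by Ananyan and Hochster [10] and its extension by Erman, Sam and Snowden [11]. These results do not cover the real threshold, which is not semicontinuous in families and is unbounded even for quadratic forms. We use the same regularization of polynomials as [10,12,13]. The new difficulty is that a form of very high strength, such as $w_1^2+\dots+w_d^2$, may have no smooth real zero.

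Section 2 recalls the framework. Section 3 contains the theorems and their applications, and Section 4 concludes. The longest proof is given in Appendix C.

## 2. Learning Coefficients and Deepest Singular Points

Let $q(x)$ be a true density, $p(x|w)$ a model that realizes it, and $\psi$ a prior density on a compact set $W\subset\mathbb R^d$. The Kullback function is
$$\mathcal K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .$$
The learning coefficient and its order are determined by
$$\int_{\mathcal K\le\varepsilon}\psi(w)\,dw\asymp\varepsilon^{\lambda}\Big(\log\frac1\varepsilon\Big)^{\theta-1}\qquad(\varepsilon\to0),$$
where $\asymp$ means that each side is at most a constant multiple of the other. Under the conditions of [2], the expected Bayesian generalization error for $n$ samples is $\lambda/n+o(1/n)$.

We call the model *polynomial of degree at most $D$* if $\min\{\mathcal K,1\}\asymp K$ on $W$ for a nonzero polynomial $K$ of degree at most $D$. Every nonzero sum of squares $K=\|f\|^2$ with a zero in $W$ arises in this way, from the normal model with mean $f(w)$ and true mean zero.

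**Definition 1.** Let $K$ be a nonzero real polynomial, not necessarily nonnegative. Its *pair* $(\lambda_w(K),\theta_w(K))$ at a zero $w$ is defined by
$$\operatorname{vol}\{w'\in U:|K(w')|\le\varepsilon\}\asymp\varepsilon^{\lambda_w(K)}\Big(\log\frac1\varepsilon\Big)^{\theta_w(K)-1}\tag{1}$$
for all sufficiently small neighborhoods $U$ of $w$. We set $\lambda_w(K)=\infty$ if $K(w)\neq0$. A pair $(\lambda,\theta)$ is *deeper* than $(\lambda',\theta')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $\theta>\theta'$. We compare points by their pairs.

Thus $\lambda_w(K)$ is the supremum of those $s$ for which $|K|^{-s}$ is integrable near $w$. We use two standard facts (Appendix A and [2,14]).

**(F1)** A polynomial has finitely many pairs. The points at least as deep as a given pair form a closed semialgebraic set. In particular, no point sufficiently near $w$ is deeper than $w$.

**(F2)** If $h$ is a submersion at $w$, then the pair of $G\circ h$ at $w$ is the pair of $G$ at $h(w)$.

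For a tuple $f$ of polynomials, $c_w(f)$ denotes the complex log canonical threshold (Appendix B).

## 3. Main Theorems and Essential Variables

**Definition 2.** Let $K(w^*)=0$, and let $\Sigma_{w^*}$ be the set of points at least as deep as $w^*$. The *number of essential variables* at $w^*$ is
$$e_{w^*}(K)=d-\dim_{w^*}\Sigma_{w^*},$$
where $\dim_{w^*}$ is the local dimension at $w^*$.

The name is justified by a real counterpart of the generic restriction theorem for multiplier ideals [15].

**Theorem 1 (Method to remove variables).** *Let $K(w^*)=0$ and $e=e_{w^*}(K)$. In every neighborhood of $w^*$, there is a point $w'$ with the following property. After a suitable set of $d-e$ coordinates is fixed at their values in $w'$, the resulting polynomial in $e$ variables has at $w'$ the pair $(\lambda_{w^*}(K),\theta_{w^*}(K))$. In particular, $\theta_{w^*}(K)\le e$.*

(Proof) We may assume $e<d$. Let $U$ be a small neighborhood of $w^*$. The set $\Sigma_{w^*}\cap U$ contains a manifold of dimension $d-e$. Hence its image under some coordinate projection $p:\mathbb R^d\to\mathbb R^{d-e}$ has positive measure.

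Let $\pi:\mathcal M\to\mathbb R^d$ be a resolution of $K$. By Sard's theorem, some $t\in p(\Sigma_{w^*}\cap U)$ is a regular value of $p\circ\pi$ on every stratum of the normal crossing divisor and on its complement. Near each point of $\mathcal M_t=(p\circ\pi)^{-1}(t)$, the local equations of the divisor components and the components of $p\circ\pi$ are therefore part of one coordinate system.

In these coordinates $\pi(u,t)=(\pi_t(u),t)$, so $\det d\pi=\det d\pi_t$. Thus $\pi_t:\mathcal M_t\to p^{-1}(t)$ resolves $K|_{p^{-1}(t)}$ with the same exponents as $\pi$. The restriction and $K$ have the same pair at every point of $p^{-1}(t)$. Take $w'\in\Sigma_{w^*}\cap U\cap p^{-1}(t)$. Q.E.D.

For positive integers $D$ and $\Lambda$, consider all nonzero real polynomials $K$ of degree at most $D$, in any number of variables, and all points $w$ with $\lambda_w(K)\le\Lambda$. Let $N(D,\Lambda)$ be the supremum of $e_w(K)$, and let $P(D,\Lambda)$ be the number of distinct pairs that occur.

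**Theorem 2 (Dimension-free finiteness).** *The numbers $N(D,\Lambda)$ and $P(D,\Lambda)$ are finite. For each fixed $D$, they are bounded by primitive recursive functions of $\Lambda$.*

We prove this in Appendix C.

For the opposite direction, define the Ackermann functions by
$$A_1(n)=2^n,\qquad A_{j+1}(0)=1,\qquad A_{j+1}(n+1)=A_j(A_{j+1}(n)).$$

**Theorem 3 (Ackermann growth).** *For $j\ge1$ and $n\ge0$, we have*
$$N(2^{j+1},n+1)\ge2A_j(n),\qquad P(2^{j+1},n+1)\ge2A_j(n).$$
*Both inequalities are witnessed by sums of squares with an isolated zero. Consequently, neither $N$ nor $P$ is bounded by a primitive recursive function of $(D,\Lambda)$.*

(Proof) Let $f(u,z)$ be a tuple of real polynomials in a scalar $u$ and a possibly empty vector $z$. We call $f$ an *amplifier* with exponent $q$ and cost $\tau$ if, in some local analytic coordinates $(u,z')$ centered at the origin,
$$\|f\|\asymp|u|^q+\sum_i|z_i'|^{q_i},\qquad\tau=\sum_i\frac1{q_i},$$
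where $q$ and the $q_i$ are positive integers. For example, $f=u$ has exponent one and cost zero.

Let $f$ and $g$ be amplifiers with exponents $q,q'$ and costs $\tau,\tau'$. Using disjoint variables, form
$$F(u,y,v,z)=\big(v-\|g(u,y)\|^2,\ f(v,z)\big).$$
Set $v'=v-\|g\|^2$. Then $(u,y',v',z')$ is a local coordinate system, because the change of variables is block triangular. Since $|v'|+|v|^q\asymp|v'|+\|g\|^{2q}$, we have
$$\|F\|\asymp|u|^{2qq'}+\sum_i|y_i'|^{2qq_i'}+|v'|+\sum_i|z_i'|^{q_i}.$$
So $F$ is an amplifier with
$$\text{exponent }2qq',\qquad\text{cost }\tau+1+\frac{\tau'}{2q},\qquad\deg F\le\max\{\deg f,\,2\deg g\}.\tag{2}$$

We claim that, for each $(j,n)$, there is an amplifier of degree at most $2^j$, cost at most $2n$ and exponent at least $A_j(n)$. For $n=0$, take $f=u$. Suppose that $f$ has been found for $(j,n)$ and has exponent $q$.

- If $j=1$, apply (2) with $g=u$. The exponent doubles and the cost rises by one.
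- If $j>1$, apply (2) with the amplifier $g$ for $(j-1,q)$, which exists by induction on $j$. Then $\tau'\le2q$, so the cost rises by at most two. The new exponent is at least $A_{j-1}(q)\ge A_j(n+1)$.

In both cases the degree stays at most $2^j$, which proves the claim.

Now let $f$ be the amplifier for $(j,n)$, and set
$$K_r=\|f(u,z)\|^2+(u-x_1^2-\dots-x_r^2)^2,\qquad1\le r\le2q.$$
This has degree at most $2^{j+1}$. With $u'=u-|x|^2$, we have $K_r\asymp u'^2+|x|^{4q}+\sum_i|z_i'|^{2q_i}$. The origin is therefore an isolated zero, so $e_0(K_r)\ge r$. Furthermore,
$$\lambda_0(K_r)=\frac12+\frac r{4q}+\frac\tau2\le n+1,$$
and these $2q$ values are distinct. The last assertion holds because $A_n(n)$ eventually exceeds every primitive recursive function of $n$. Q.E.D.

**Remark 1.** Taking $j=2$ and $n=5$ gives a sum of squares of degree eight, with $\lambda\le6$ and more than $2^{65536}$ essential variables. The case $j=1$ is the classical chain of repeated squarings, familiar from examples with large Łojasiewicz exponents. The higher levels use a feature of the real field: the single inequality $\|g\|^2\le\varepsilon$ controls every component of $g$.

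We next show that this growth disappears when the parameters enter one block at a time. The following theorem complements the method for finding a deepest singular point in [1].

**Theorem 4 (Linear families of deepest singular points).** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $f(x,y)=A(x)y+b(x)$ be a nonzero polynomial tuple over $\mathbb F$. Regard $\|f\|^2$ as a polynomial on the underlying real space, and let $(\lambda,\theta)$ be its pair at a zero $w^*=(x^*,y^*)$. Then the $y$-space has an $\mathbb F$-linear subspace $V$ of real codimension at most $2\lambda$ such that every point $(x^*,y^*+v)$, $v\in V$, is at least as deep as $w^*$.*

(Proof) Let $\kappa=\dim_{\mathbb R}\mathbb F$, and let $k$ be the least integer with $\kappa k>2\lambda$. If $y$ has fewer than $k$ coordinates, take $V=0$. Otherwise, fix a small $\delta>0$ and set
$$S_\delta(\varepsilon)=\{(x,y):|x-x^*|\le\delta,\ |y-y^*|\le\delta,\ \|f\|\le\varepsilon\}.$$
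By (1), its volume is comparable to $\varphi(\varepsilon)=\varepsilon^{2\lambda}(\log(1/\varepsilon))^{\theta-1}$.

Let $T\ge1$, and suppose that the $k$-th largest singular value of $A(x)$ is at least $T\varepsilon/\delta$. Then the image of the closed $\delta$-ball under $A(x)$ contains a ball of radius $T\varepsilon$ and real dimension $\kappa k$. So there are at least $(T/3)^{\kappa k}$ vectors of length at most $\delta$ whose images are $3\varepsilon$-separated.

The translates of the $x$-slice of $S_\delta(\varepsilon)$ by these vectors are disjoint, and they lie in the $x$-slice of $S_{2\delta}(2T\varepsilon)$. Hence, for small $\varepsilon$, the part of $S_\delta(\varepsilon)$ over all such $x$ has volume at most
$$(3/T)^{\kappa k}\operatorname{vol}S_{2\delta}(2T\varepsilon)\le C_\delta T^{2\lambda-\kappa k}\operatorname{vol}S_\delta(\varepsilon).$$
Fix $T$ so that $C_\delta T^{2\lambda-\kappa k}\le1/2$.

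For each remaining $x$, choose semialgebraically an $\mathbb F$-subspace $V_x$ of $\mathbb F$-codimension $k-1$ on which $A(x)$ has norm at most $T\varepsilon/\delta$. Cover the Grassmannian by finitely many balls of radius $\delta$, measuring distance by the norm of the difference of orthogonal projections. One of these balls, with center $V^\delta$, contains $V_x$ on a subset of $S_\delta(\varepsilon)$ of volume at least $c_\delta\varphi(\varepsilon)$, for a sequence $\varepsilon\to0$.

Given $v\in V^\delta$, let $v_x$ be its projection to $V_x$. The map $(x,y)\mapsto(x,y+v_x)$ preserves volume. It sends that subset into $\{\|f\|\le(1+T|v|/\delta)\varepsilon\}$, within distance $\delta(2+|v|)$ of $(x^*,y^*+v)$. By (1) and compactness, some point within this distance is at least as deep as $w^*$.

Finally, let $\delta\to0$ along a sequence for which $V^\delta$ converges to a subspace $V$, and apply (F1). Q.E.D.

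**Definition 3.** A real polynomial tuple $f$ is *$L$-affine* if its variables are divided into $L$ blocks and $f$ is affine in each block when the other blocks are fixed.

**Theorem 5.** *Let $f\ne0$ be $L$-affine, and let $w^*$ be a real zero. Set $\lambda=\lambda_{w^*}(\|f\|^2)$ and $c=c_{w^*}(f)$. Let $z$ be the codimension of the real zero set at $w^*$. Then:*

1. *$e_{w^*}(\|f\|^2)\le L\lfloor2\lambda\rfloor$;*
2. *$z/L\le2\lambda\le z$;*
3. *$c\le2\lambda\le Lc$;*
4. *if $f$ is linear in each block and $w^*=0$, then $2\lambda\le2c$, whatever the value of $L$.*

(Proof) Recall that a semialgebraic set is a smooth manifold near each point of a dense subset.

(1) Choose such a point $w$ of $\Sigma_{w^*}$, close to $w^*$. By Theorem 4, the tangent space at $w$ contains, in each block, a subspace of codimension at most $\lfloor2\lambda\rfloor$. It therefore contains the direct sum of these subspaces.

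(2) The zero set contains $\Sigma_{w^*}$, so $z\le2L\lambda$ by (1). Also, $\|f\|$ is at most a constant times the distance to the zero set. Thus the volume of $\{\|f\|\le\varepsilon\}$ near $w^*$ is at least a constant times $\varepsilon^z$.

(3) The first inequality is (B1) in Appendix B. For the second, consider the semialgebraic set
$$\Sigma'=\{w\in\mathbb R^d:c_w(f)\le c\}.$$
Choose $w\in\Sigma'$ close to $w^*$ such that, near $w$, the set $\Sigma'$ is a manifold of codimension $z'$ and $df$ has constant rank $r$ on it. Let $r_l$ be the rank at $w$ of the derivative in block $l$. Then $r\le\sum_lr_l$.

Theorem 4 over $\mathbb C$ gives, in block $l$, a subspace $V_l$ of complex codimension at most $c$. Since $f$ vanishes on $w+V_l$, both $V_l$ and its conjugate $\overline{V_l}$ lie in the kernel of the block derivative. Hence the real part $V_l\cap\mathbb R^d$ has codimension at most $r_l+2(c-r_l)$ in the real block. It is tangent to $\Sigma'$, so
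$$z'\le2Lc-r.$$

Split the normal bundle of $\Sigma'$ into its intersection with $\ker df$, which has rank $z'-r$, and a complement of rank $r$. In the corresponding tubular coordinates $v$ and $u$, Taylor's formula gives $\|f\|\le C(|u|+|v|^2)$. Therefore,
$$2\lambda\le2\lambda_w(\|f\|^2)\le r+\frac{z'-r}2\le Lc.$$

(4) Let $\xi_l,\eta_l$ be independent standard real Gaussian vectors. Let $Z_j(n)$ be the expectation of $\exp(-n\|f\|^2)$ when block $l$ equals $\xi_l+i\eta_l$ for $l\le j$ and equals $\xi_l$ for $l>j$.

For any real-linear map $A$, the expectation of $\exp(-n\|A\xi+b\|^2)$ is largest at $b=0$. This follows from the singular value decomposition and
$$E\,e^{-n(\sigma\xi+b)^2}=(1+2n\sigma^2)^{-1/2}e^{-nb^2/(1+2n\sigma^2)}.$$
Conditioning on everything except $\xi_j$, we obtain $Z_j(n)\le Z_{j-1}(n)$.

For $0<s<\lambda$, homogeneity gives $E\|f(\xi)\|^{-2s}<\infty$, so $Z_0(n)=O(n^{-s})$. By (1) of Definition 1, applied on $\mathbb C^d$, $Z_L(n)$ is at least a constant times $n^{-c}$. Hence $\lambda\le c$. Q.E.D.

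The comparison in part (4) is an instance of Anderson's inequality [16]. It parallels the monotonicity of analytic rank over finite fields [17].

**Example 1.** Let $f=x_1\otimes\dots\otimes x_L$ with $x_l\in\mathbb R^n$. Then $\|f\|^2=\prod_l|x_l|^2$ has the pair $(n/2,L)$ at the origin and nowhere else. Equality holds in Theorem 5(1) and in the upper bound of Theorem 5(2).

**Example 2.** Let $L\ge2$ and $x_l\in\mathbb R^n$, and set
$$u=\sum_lx_l,\qquad Q=\sum_{l<l'}x_l\cdot x_{l'}=\tfrac12(|u|^2-|x|^2).$$
For $f=(u,Q)$, we have $\|f\|\asymp|u|+|x|^2$. Thus $2\lambda=(L+1)n/2$, whereas $c\le n+1$. The factor $L$ in Theorem 5(3) cannot be replaced by any number below $(L+1)/2$.

Now add scalars $a_0,\dots,a_k$ to the first block and $b_0,\dots,b_k$ to the second. Take the $L$-affine tuple
$$u,\quad a_0-Q,\quad b_i-a_i\ \ (0\le i\le k),\quad a_{i+1}-a_ib_i\ \ (0\le i<k),\quad a_k.$$
The $2k+2$ middle entries can replace $(a,b)$ as coordinates, and modulo these entries $a_k=Q^{2^k}$. Hence
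$$z=Ln+2k+2,\qquad2\lambda=n+2k+2+\frac{(L-1)n}{2^{k+1}}.$$
With $n=2^k\to\infty$, the ratio $z/(2\lambda)$ tends to $L$. So the lower bound in Theorem 5(2) is also sharp.

**Remark 2.** Parts (3) and (4) have no analog for general quadratic tuples. For $f=w_1^2+\dots+w_d^2$, we have $c\le1$ and $2\lambda=d/2$.

### 3.1. Learning Coefficients for Layered Networks and Tensor Models

Consider Gaussian regression by a linear network with $L$ layers, where the input has finite second moments. We allow biases, skip connections, and any linear constraints within each layer, such as convolution or sparsity. The Kullback function is $\|f\|^2$ for an $L$-affine tuple $f$.

The same holds for a contraction of $L$ independently parametrized tensors, observed linearly with Gaussian noise. It holds locally for an $L$-layer ReLU network with finitely supported input distribution, at any true parameter where no preactivation vanishes on that support.

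For these models, at interior true parameters with a positive prior, Theorem 5 gives
$$\frac z{2L}\le\lambda\le\frac z2.$$
By Theorem 1, a submodel with at most $2L\lambda$ free weights has the same local $\lambda$ and $\theta$, however large the original model is.

For the Vandermonde matrix-type functions $\|AB\|^2$ of [1], the degree does not depend on the numbers of inputs and outputs. Theorem 2 is therefore uniform in those numbers. Theorem 4 applies to the output weights $A$.

### 3.2. Learning Coefficients for Mixture Models and Bayesian Networks

In these models, the deepest points often lie on the boundary of $W$. Adding variables removes the boundary.

**Corollary 1.** *Consider all polynomial models of degree at most $D$ for which $W$ is a product of simplices, including intervals. Suppose that $\psi$ is comparable to a product of Dirichlet densities with parameters in $\frac12\mathbb Z_{>0}$. Among these models, at most $P(2D,\Lambda)$ global pairs $(\lambda,\theta)$ have $\lambda\le\Lambda$.*

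(Proof) Near a point of $W$, there are affine coordinates in which $W=\{t_1,\dots,t_j\ge0\}$ and $\psi\asymp\prod_{i\le j}t_i^{n_i/2-1}$, with positive integers $n_i$. The map $x_i\mapsto t_i=|x_i|^2$ carries Lebesgue measure on $\mathbb R^{n_i}$ to a constant multiple of $t_i^{n_i/2-1}dt_i$. So the local weighted pair is an ordinary pair of a polynomial of degree at most $2D$. By compactness, the global pair is the deepest local pair. Q.E.D.

On a finite sample space with $q>0$, we have $\min\{\mathcal K,1\}\asymp\sum_x(p(x|w)-q(x))^2$. The corollary therefore covers binomial mixtures with a fixed number of trials and any number of components. It also covers Bayesian networks with a fixed number of observed and hidden nodes and any numbers of states.

In each such class, with the priors of Corollary 1 and strictly positive true distributions, the learning coefficients have no finite accumulation point. In particular, a convergent sequence of them is eventually constant.

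## 4. Conclusions

For polynomial models, the degree and the local learning coefficient bound the number of essential variables, independently of the number of parameters. The real bound has Ackermann growth, in contrast with the linear complex bound. For $L$-affine models, a linear bound holds again, and complex thresholds determine local learning coefficients within a factor $L$.

We have not determined the precise growth of $N(D,\Lambda)$ for each fixed degree, or the optimal constants in parts (3) and (4) of Theorem 5. Our results also do not give exact values for individual Vandermonde matrix-type singularities.

## Appendix A

We use Hironaka's theorem in the following form [2,14,18].

**Theorem 6 (Desingularization).** *For nonzero real polynomials $K$ and $J$ on $\mathbb R^d$, there are a nonsingular real algebraic manifold $\mathcal M$ and a proper surjective regular map $\pi:\mathcal M\to\mathbb R^d$ with the following properties. The map $\pi$ is an isomorphism over $\{KJ\ne0\}$. Each point of $\mathcal M$ is the center of local coordinates in which, up to nonvanishing factors,*
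$$K\circ\pi=\prod_iu_i^{\alpha_i},\qquad\det d\pi=\prod_iu_i^{\beta_i},\qquad J\circ\pi=\prod_iu_i^{\gamma_i}.$$

Assign to that point the minimum of the ratios $(\beta_i+1)/\alpha_i$, together with the number of indices attaining it. The pair of $K$ at $w$ is the deepest pair assigned to a point of $\pi^{-1}(w)$. This yields (F1). Fact (F2) follows by a local change of coordinates.

## Appendix B

The complex threshold $c_w(f)$ is the value $\lambda_w(\|f\|^2)$ computed on $\mathbb C^d=\mathbb R^{2d}$. It is at most the codimension of the complex zero set at $w$. We use three further known results.

**(B1)** If $f$ is real and $w$ is a real zero, then $c_w(f)\le2\lambda_w(\|f\|^2)$, where the right side is computed on $\mathbb R^d$. Indeed, in a resolution of the ideal defined over $\mathbb R$, the real threshold involves only the divisors with real points over $w$; see [19].

**(B2)** If $V$ is a complex linear subspace with $f|_V\ne0$, then $c_0(f|_V)\le c_0(f)$ [20].

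**(B3)** For each $D$, there is an integer $C_D$ with the following property [12,21]. Let $g$ be a complex form of degree between $2$ and $D$, in any number of variables. If $\{dg=0\}$ has codimension at most $r$, then $g$ is a sum of at most $C_Dr$ products of two forms of positive degrees, the two degrees adding up to $\deg g$.

## Appendix C

We prove Theorem 2. We first write $K=G\circ h$, where $G$ has few variables and the critical set of $h$ has very large codimension. We then show that this critical set cannot contain all the deepest points. The use of a high-codimensional critical set to control an integral goes back to Birch [22].

We need two lemmas. Throughout, $B(y,r)$ denotes an open ball.

**Lemma 1.** *There are primitive recursive functions $E(k,D)$ and $m(k,D,\Lambda)$, nondecreasing in $k$, such that the following hold for every nonzero real polynomial $G$ of degree at most $D$ in $k$ variables.*

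1. *At each zero $y$, we have $\lambda_y(G)=a/b$ for integers $1\le a,b\le E(k,D)$.*
2. *Let $0<s<\lambda\le\Lambda$, and set*
$$\Omega=\{y:\lambda_y(G)\ge\lambda\},\qquad\Omega_r=\{y:|y|\le1,\ B(y,r)\subset\Omega\}.$$
*Then, for a constant $C$ independent of $r$,*
$$\int_{\Omega_r}|G|^{-s}dy\le Cr^{-m(k,D,\Lambda)}\qquad(0<r\le1).$$

The point of (2) is that the exponent $m$ is independent of $G$, $\lambda$ and $s$.

(Proof) Quantifier elimination for real closed fields has primitive recursive degree bounds [23]. Consider a real function of one variable defined by a first-order formula with arbitrary real parameters. Near $0^+$, it satisfies a nonzero polynomial equation whose degree is bounded primitive recursively in the length of the formula. By the Newton polygon, it is either zero or asymptotic to $ct^{a/b}$, where $|a|$ and $b$ obey the same bound. We call this the *exponent bound*.

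To apply it, we replace integration by a semialgebraic operation. Let $F\ge0$ be bounded, semialgebraic and supported in a cube of side two. Set
$$(\mathcal I_kF)(y_1,\dots,y_{k-1})=\sup_{a<b}\,(b-a)\inf_{a<t<b}F(y_1,\dots,y_{k-1},t),$$
and let $\mathcal IF=\mathcal I_1\cdots\mathcal I_kF$. For $0<p<1$, we claim that
$$\mathcal IF\le\int F,\qquad\int F^p\le C_p(\mathcal IF)^p,\tag{3}$$
where $C_p$ is uniform in any semialgebraic family.

The first inequality is immediate. In one variable, $\{F>t\}$ has a bounded number of components, each of length at most $\mathcal IF/t$. Hence
$$\int F^p\le\int_0^\infty pt^{p-1}\min\{2,\,C\,\mathcal IF/t\}\,dt\le C_p(\mathcal IF)^p.$$
Iterating over the variables proves (3).

For part (1), let $F_\varepsilon$ be the indicator of $\{|G|\le\varepsilon\}$ in a small ball about $y$. By (3), with $p\to1$, the exponent of $\mathcal IF_\varepsilon$ as $\varepsilon\to0$ is $\lambda_y(G)$. The length of its defining formula is bounded primitive recursively in $(k,D)$. The exponent bound gives $E$.

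For part (2), let $\mu$ be the least number that is at least $\lambda$ in
$$\{a/b:1\le a,b\le E\}\cup\{\Lambda\}.$$
By part (1), $\Omega=\{y:\lambda_y(G)\ge\mu\}$. For a compact semialgebraic set $X$ of diameter at most two, set
$$\Phi(X)=\sup_{T\ge1}\ \mathcal I\big(\mathbf 1_X\min\{|G|^{-\mu},T\}\big).$$
By (3) and monotone convergence,
$$\int_X|G|^{-\sigma}\le C_\sigma\Phi(X)^{\sigma/\mu}\qquad(0<\sigma<\mu),\tag{4}$$
uniformly in semialgebraic families of sets $X$.

Conversely, suppose that $X\subset\Omega$. For each $0<\sigma<\mu$, the function $|G|^{-\sigma}$ is integrable on $X$, and
$$\min\{|G|^{-\mu},T\}\le T^{1-\sigma/\mu}|G|^{-\sigma}.$$
So the expression under the supremum is $O(T^\delta)$ for every $\delta>0$. It is semialgebraic in $T$, and is therefore bounded. Thus $\Phi(X)<\infty$.

Since $\Omega$ is open, it follows that $y\in\Omega$ if and only if $\Phi(\overline{B(y,r)})<\infty$ for some $0<r<1$. This defines $\Omega$ by a formula whose length is bounded primitive recursively in $(k,D,\Lambda)$. The same is then true of the function $r\mapsto\Phi(\Omega_r)$, which is finite because $\Omega_r$ is a compact subset of $\Omega$.

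The exponent bound and monotonicity in $r$ give $\Phi(\Omega_r)\le Cr^{-m}$ for $0<r\le1$. Now apply (4). Q.E.D.

The second lemma is the standard regularization procedure [10,12,13], arranged so that the forms stay real. Set
$$R(k)=2kD\,\big(k+m(k,D,\Lambda)+3\big).$$

**Lemma 2.** *There is a number $N_0(D,\Lambda)$, primitive recursive in $\Lambda$ for each fixed $D$, with the following property. Every nonzero real polynomial $K$ of degree at most $D$ with $K(0)=0$ can be written as*
$$K=G(h_1,\dots,h_k),\qquad1\le k\le N_0.$$
*Here $G$ is real of degree at most $D$, the $h_i$ are real forms of degrees between $1$ and $D$, and*
$$Y=\{w\in\mathbb C^d:\operatorname{rank}dh(w)<k\}$$
*is empty or has codimension at least $R(k)$.*

(Proof) Begin with the nonzero homogeneous components of $K$. We maintain an expression $K=G(h)$ in which $G$ has weighted degree at most $D$, its $i$-th variable having weight $\deg h_i$.

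Suppose that $Y$ is nonempty and has codimension less than $R(k)$. The variety
$$\Big\{(w,[c])\in\mathbb C^d\times\mathbb P^{k-1}:\sum_ic_i\,dh_i(w)=0\Big\}$$
projects onto $Y$. Hence its fiber $X$ over some $[c]$ is nonempty and has codimension less than $R(k)+k$ in $\mathbb C^d$.

Let $\ell$ be the largest degree of an $h_i$ with $c_i\ne0$. Normalize $c_{i_0}=1$ for one such index, and put $g=\sum_{\deg h_i=\ell}c_ih_i$.

If $\ell=1$, then $g$ has a critical point, so $g=0$. If $\ell\ge2$, each nonzero partial derivative of $g$ is the leading form of a polynomial vanishing on $X$. Thus $\{dg=0\}$ contains the cone at infinity of $X$, which has dimension $\dim X$. By (B3), in either case,
$$g=\sum_{j=1}^na_jb_j,\qquad0\le n\le C_D(R(k)+k),$$
with forms $a_j,b_j$ of positive degrees adding up to $\ell$.

Take real parts of this identity. It expresses $h_{i_0}$ in terms of the other $h_i$ and the real and imaginary parts of the $a_j,b_j$. Replace $h_{i_0}$ by these at most $4n$ real forms of lower degree, omitting zeros. The weighted degree condition is preserved. We call this a step of degree $\ell$. It leaves at most $S(k)=k+4C_D(R(k)+k)$ forms.

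A sequence of steps of degree at most $\ell$, starting from at most $k$ forms, contains at most $k$ steps of degree $\ell$. By induction on $\ell$, the sequence is finite and never has more than $T_\ell(k)$ forms, where
$$T_1(k)=k,\qquad T_\ell(k)=(T_{\ell-1}\circ S)^{\circ k}\big(T_{\ell-1}(k)\big).$$
Take $N_0=T_D(D)$. For fixed $D$, this uses finitely many primitive recursions. Q.E.D.

Now let $K$ have degree at most $D$. After a translation, assume that $K(0)=0$ and that its pair $(\lambda,\theta)$ at the origin satisfies $\lambda\le\Lambda$. Write $K=G\circ h$ as in Lemma 2. We prove the following.

**Claim.** *Every neighborhood of $0$ contains a real point outside $Y$ at which $K$ has the pair $(\lambda,\theta)$.*

If $Y$ is empty, the origin is such a point. Assume from now on that $Y$ is nonempty.

### Step 1

We estimate the volume near $Y$. The $k\times k$ minors of $dh$ are forms of the common degree $a=\sum_i(\deg h_i-1)$, where $1\le a\le kD$. Let
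$$J=\det(dh\,dh^t),$$
which is the sum of their squares.

Since $Y$ is a cone of codimension at least $R(k)$, some complex linear subspace of dimension $R(k)$ meets it only at $0$. On that subspace, the vector of minors has norm comparable to $|w|^a$. Its complex threshold there is $R(k)/a$. By (B2) and (B1),
$$\lambda_0(J)\ge\frac{R(k)}{2a}\ge k+m+3,$$
where $m=m(k,D,\Lambda)$.

Set $p=k+m+2$. Choose an open ball $U$ about $0$ so small that $J^{-p}$ is integrable on $U$, that $J\le1$ and $|h|\le1$ on $U$, and that no point of $U$ is deeper than $0$. Then
$$\operatorname{vol}\{w\in U:J(w)\le4\eta^2\}\le C\eta^{2p}.\tag{5}$$
Moreover, (F2) gives
$$h(U\setminus Y)\subset\Omega=\{y:\lambda_y(G)\ge\lambda\}.\tag{6}$$

### Step 2

Let $U'$ be the concentric ball of half the radius. We show that
$$\int_{U'}|K|^{-s}J^{-1}\,dw<\infty\qquad(0<s<\lambda).\tag{7}$$
In this step, constants may depend on $d$, $K$, $h$ and $s$, but not on $\eta$ or on the centers of the balls below.

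For $\eta=1,\frac12,\frac14,\dots$, let
$$X_\eta=\{w\in U':\eta^2/4<J(w)\le\eta^2\}.$$
The singular values of $dh$ are bounded on $U$, and their product is $\sqrt J$. So at $w\in X_\eta$, the smallest is at least $c_1\eta$. Both $dh$ and $\sqrt J$ are Lipschitz on $U$. Hence, for a sufficiently small $c_2>0$, the ball $B(w,3c_2\eta)$ lies in $U$, and on it
$$J\le4\eta^2,\qquad\|dh-dh(w)\|\le c_1\eta/2.$$

Slice this ball by $k$-planes parallel to $(\ker dh(w))^\perp$. On each slice,
$$|h(w')-h(w'')|\ge\tfrac12c_1\eta\,|w'-w''|.$$
Thus $h$ is injective on the slice, and its Jacobian has absolute value at least $(c_1\eta/2)^k$. In particular, the ball does not meet $Y$.

Let $w'\in B(w,c_2\eta)$, and consider the disc of radius $c_2\eta$ about $w'$ in its slice. The map $h$ is open on this disc and sends its boundary to distance at least $r=c_1c_2\eta^2/2$ from $h(w')$. The image of the disc therefore contains $B(h(w'),r)$. We may assume $r\le1$. By (6),
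$$h(B(w,c_2\eta))\subset\Omega_r.$$
Fubini's theorem and Lemma 1(2) now give
$$\int_{B(w,c_2\eta)}|K|^{-s}\le C\eta^{d-k}\eta^{-k}\int_{\Omega_r}|G|^{-s}\le C\eta^{d-2k-2m}.$$

Choose a maximal $c_2\eta$-separated subset of $X_\eta$. The balls of radius $c_2\eta$ about its points cover $X_\eta$, and the balls of half that radius are disjoint. By (5), there are at most $C\eta^{2p-d}$ points. Therefore,
$$\int_{X_\eta}|K|^{-s}J^{-1}\le C\eta^{2p-d}\,\eta^{d-2k-2m}\,\eta^{-2}=C\eta^2.$$
The dimension $d$ has canceled from the exponent. Since $\{J=0\}$ is a null set, summing over $\eta$ proves (7).

### Step 3

Apply Theorem 6 to $K$ and $J$. Some point of $\pi^{-1}(0)$ has the pair $(\lambda,\theta)$. Number the coordinates there so that
$$\beta_i+1=\lambda\alpha_i\qquad(1\le i\le\theta).$$
By (7), we have $\beta_i+1-s\alpha_i-\gamma_i>0$ for every $0<s<\lambda$. Letting $s\to\lambda$ gives $\gamma_i=0$ for $1\le i\le\theta$.

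Choose $u$ arbitrarily close to the center, with $u_1=\dots=u_\theta=0$ and all other coordinates nonzero. Then $w=\pi(u)$ satisfies $J(w)\ne0$ and is at least as deep as $0$. Since $w\in U$, its pair is exactly $(\lambda,\theta)$. This proves the Claim.

At such a point $w$, the map $h$ is a submersion. By (F2), $K$ has the pair $(\lambda,\theta)$ along the local fiber of $h$ through $w$, which has dimension $d-k$. Since $w$ can be chosen arbitrarily close to $0$,
$$e_0(K)\le k\le N_0(D,\Lambda).$$

Furthermore, $(\lambda,\theta)$ is the pair of $G$ at $h(w)$. Thus $\theta\le N_0$, and Lemma 1(1) leaves at most $E(N_0,D)^2$ values for $\lambda$. We conclude that
$$N(D,\Lambda)\le N_0,\qquad P(D,\Lambda)\le N_0\,E(N_0,D)^2.$$
Both bounds are primitive recursive in $\Lambda$ for fixed $D$. This proves Theorem 2. Q.E.D.
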